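# RANK LOSS IN PARALLEL FASTICA AND OTHER COLUMNWISE ITERATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parallel FastICA applies a one-unit map to each column of an orthogonal $m\times m$ matrix and then reorthogonalises. We ask how much rank such a sweep can destroy in the worst case, and whether a better one-unit map could prevent the loss. Consider the ideal ICA model with nonzero kurtoses, the kurtosis contrast and one iteration per column. We show that five orthonormal vectors always have independent images, that six need not, and that the smallest rank of a sweep lies between $m^{2/3}$ and $7m^{0.9}$. Rank loss is not peculiar to FastICA. It occurs for every continuous odd map that halves the distance to each source on a ball of radius $2/\sqrt m$, and the factor $1/2$ is optimal for large $m$. Finally, among continuous odd maps that uniformly attract a cap of angle $\theta<\pi/4$ to each source, the best numerical rank that can be guaranteed for all numbers of iterations per column is exactly $\lceil m/(2-\cos\theta)\rceil$.

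## 1. INTRODUCTION

Independent Component Analysis (ICA) recovers independent signals from linear mixtures [2], and FastICA is among its most widely used algorithms [3]. To extract all sources at once, one runs the one-unit iteration on every column of an orthogonal matrix and restores orthogonality after each such *sweep*. Hüper, Shen and Seghouane [1] studied several algorithms of this kind, also with more than one iteration per column. They proved local quadratic convergence for the variants based on the QR-decomposition.

Reorthogonalisation requires independent columns. The authors of [1] point out that no theory guarantees independence after a sweep. Later analyses of parallel FastICA treat fixed points, convergence near them and statistical accuracy [4], [5], [6]. The related simultaneous tensor iterations have been studied from random or specially constructed starting points [7], [8], [9]. We know of no earlier bound on the rank of a sweep over the whole orthogonal group.

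In this work we ask how much rank a sweep is guaranteed to keep. For the kurtosis contrast we find the exact dimensions in which it keeps all of it (Theorem 4.1). In high dimension the rank can collapse to a vanishing fraction of $m$, but never below $\sqrt m$ (Theorem 4.3). This separates FastICA from the parallel Rayleigh quotient iteration of [10], its model in [1]. There the old columns are $x_j=(A-\rho_jI)y_j$ up to scale. If the new columns $y_j$ span $U$, then $U+AU=\mathbb R^m$, so one step keeps rank at least $m/2$.

We then show that the defect cannot be designed away. In high dimension, quadratic convergence with uniform constants is itself enough to make some sweep singular (Theorem 5.1). This covers FastICA with any contrast having bounded second and third derivatives, under uniform moment and nondegeneracy conditions (Corollary 5.2). Theorem 5.3 gives the exact trade-off between the angular radius of the basins and the numerical rank that a continuous odd map can guarantee.

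The lower bound in Theorem 4.3 adapts Forster's argument for the rank of a sign pattern [11], with Lewis's change of basis [12] in place of Forster's. His theorem concerns $\pm1$ matrices and gives at most $\sqrt m$. Ours covers all orthogonal matrices and has a larger exponent. We prove that the true exponent exists, but we do not determine it. All results concern the worst case, and none asserts that exact rank loss is likely from a random start.

Throughout we use the ideal whitened model. After an orthogonal change of coordinates, the observation $w\in\mathbb R^m$ has independent components with mean zero and variance one. The sources then correspond to the standard basis vectors $\pm e_1,\dots,\pm e_m$.

## 2. ALGORITHMS

We write $S^{m-1}$ for the unit sphere, $O_m$ for the orthogonal group, $\mathbf 1$ for the vector of ones and $P_V$ for the orthogonal projection onto $V$. Entrywise powers are written $X^{\circ N}$, and $\sigma_r$ is the $r$-th largest singular value. A map $\varphi$ on the sphere acts on matrices by columns, $\varphi(X)=[\varphi(x_1),\dots,\varphi(x_m)]$.

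For an even contrast $G$ with $g=G'$, one-unit FastICA is the odd map

$$\psi(x)=\frac{f(x)}{\|f(x)\|},\qquad f(x)=\mathbb E[g(x^\top w)w]-\mathbb E[g'(x^\top w)]\,x. \tag{1}$$

If $f$ vanishes at an iterate, we record the resulting column as zero. Fix a number $\ell\ge1$ of iterations per column. Without their stopping rules, the first two algorithms of [1] read as follows.

**Algorithm 2.1**
1. *Choose $X\in O_m$.*
2. *Compute $Y=\psi^\ell(X)$.*
3. *Replace $X$ by $(YY^\top)^{-1/2}Y$ and return to 2.*

**Algorithm 2.2**
1. *Choose $X\in O_m$.*
2. *Compute $y_j=\psi^\ell(x_j)$ for $j=1,\dots,m-1$.*
3. *Apply Gram–Schmidt to $y_1,\dots,y_{m-1}$, complete the result to a new $X\in O_m$ and return to 2.*

The completion is unique up to sign, which [1] fixes by means of the old last column. We say that Algorithm 2.1 *breaks down* at $X$ if $Y$ is singular, and that Algorithm 2.2 does so if $y_1,\dots,y_{m-1}$ are dependent.

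In Sections 3 and 4 we take $G(t)=t^4/4$ and assume that the kurtoses $\kappa_i=\mathbb Ew_i^4-3$ are finite and nonzero. With $K=\operatorname{diag}(\kappa_i)$ one has $f(x)=Kx^{\circ3}$. Hence $\psi^\ell(x)$ is a positive multiple of $K^{(N-1)/2}x^{\circ N}$, where $N=3^\ell$, and

$$\operatorname{rank}\psi^\ell(X)=\operatorname{rank}X^{\circ N}. \tag{2}$$

In particular the rank does not depend on the sources. We put

$$\rho_\ell(m)=\min_{X\in O_m}\operatorname{rank}\psi^\ell(X),\qquad q=\begin{cases}5,&\ell=1,\\4,&\ell\ge2.\end{cases}$$

## 3. EXAMPLES

The first example is behind all the exact rank loss that we exhibit.

**Example 3.1** Let $p=q+1$, and consider the reflections $H(v)=I-2vv^\top$ with $v\in S^{p-1}$. At $v=e_1$ the determinant of $H(v)^{\circ N}$ is $-1$. At $v=\mathbf 1/\sqrt p$,

$$p^NH(v)^{\circ N}=\big((p-2)^N+2^N\big)I-2^N\mathbf 1\mathbf 1^\top .$$

The smallest eigenvalue of this matrix is $(p-2)^N-(p-1)2^N$. It equals $24$ for $\ell=1$, and it equals $3^N-4\cdot2^N>0$ for $\ell\ge2$. The determinant therefore changes sign on the sphere, so $H(v)^{\circ N}$ is singular for some $v$.

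**Example 3.2** Entrywise powers commute with Kronecker products. The $j$-fold Kronecker power of the singular reflection above is thus an orthogonal matrix of order $(q+1)^j$ whose sweep has rank at most $q^j$.

Approximate collapse can go much further.

**Example 3.3** Assume that all $\kappa_i$ are equal. Let $m=rn$ with $r$ and $n$ powers of two. Let $B_r$ and $B_n$ be Hadamard matrices with first row all ones, and let $B_n'$ be $B_n$ without that row. The matrix

$$X=\begin{bmatrix}n^{-1/2}\,I_r\otimes\mathbf 1^\top\\ m^{-1/2}\,B_r\otimes B_n'\end{bmatrix}$$

is orthogonal. Every column has one entry $n^{-1/2}$ among its first $r$ entries, and its other nonzero entries are $m-r$ copies of $\pm m^{-1/2}$. Its image makes an angle $\omega$ with one of $\pm e_1,\dots,\pm e_r$, where $\tan^2\omega=(m-r)/r^N$. So all $m$ columns can land within angle $\varepsilon$ of only $O((m/\varepsilon^2)^{1/N})$ sources.

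The exponent $1/N$ cannot be lowered. If $\psi^\ell(x)$ is within $\pi/4$ of $\pm e_i$, then $(e_i^\top x)^{2N}\ge\frac12\|x^{\circ N}\|^2\ge\frac12m^{1-N}$. The rows of $X$ have unit length, so at least $(m/2)^{1/N}$ sources are needed to receive all $m$ columns.

## 4. THE RANK OF A SWEEP FOR THE KURTOSIS CONTRAST

We first show that Example 3.1 is as small as possible, even if the ambient dimension is allowed to grow.

**Theorem 4.1** *For the kurtosis contrast with nonzero kurtoses, and in every dimension $m$, any $q$ or fewer orthonormal vectors have linearly independent images under $\psi^\ell$. For every $m>q$ there are $q+1$ orthonormal vectors with dependent images.*

PROOF. The second claim follows by padding Example 3.1 with zeros.

For the first, suppose that $\sum_jc_jx_j^{\circ N}=0$ with orthonormal $x_j$ and $c\ne0$. Take real $N$-th roots and form the matrix with columns $c_j^{1/N}x_j$. Add zero columns if necessary, so that there are $q$ of them. Every row $a\in\mathbb R^q$ of this nonzero matrix satisfies $\sum_ja_j^N=0$.

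The columns are orthogonal, so the numbers $(\sum_ja_j)^2-\sum_ja_j^2$ add up to zero over the rows. Some nonzero row therefore satisfies

$$\sum_ja_j^N=0,\qquad\Big(\sum_ja_j\Big)^2\ge\sum_ja_j^2. \tag{3}$$

We show that (3) is impossible. Rescale so that $\sum_ja_j=q$, and put $b_j=a_j-1$ and $s^2=q^{-1}\sum_jb_j^2$. Then $\sum_jb_j=0$, and (3) gives $s^2\le q-1$. Cauchy–Schwarz applied to $b_j=-\sum_{i\ne j}b_i$ yields

$$|b_j|\le s\sqrt{q-1}\le q-1. \tag{4}$$

Let $q=5$ and $N=3$. By (4), $(b_j+2s)(b_j-s/2)^2\ge0$. Summing over $j$ gives $\sum_jb_j^3\ge-\frac{15}2s^3$, which is Wilkins's bound on sample skewness [13]. Since $s\le2$,

$$\sum_ja_j^3=5+15s^2+\sum_jb_j^3\ge5+15s^2(1-s/2)>0,$$

contradicting (3).

Let $q=4$, and order the entries so that $b_1\ge b_2\ge b_3\ge b_4$. If $b_1+b_4<-2$, then $b_2+b_3>2$, so $b_1>1$ and $b_4<-3$. If $b_2+b_3<-2$, then $b_4\le b_3<-1$, so $b_1>3$. Both conclusions violate (4). Hence $a_1+a_4\ge0$ and $a_2+a_3\ge0$, and one inequality is strict because the two sums add up to $4$. The function $t^N$ is odd and strictly increasing, so $\sum_ja_j^N>0$. This again contradicts (3). □

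**Corollary 4.2** *In the setting of Theorem 4.1, Algorithm 2.1 never breaks down if and only if $m\le5$ for $\ell=1$, and $m\le4$ for $\ell\ge2$. For Algorithm 2.2 the corresponding conditions are $m\le6$ and $m\le5$.*

The polynomial $\det X^{\circ N}$ does not vanish identically on either component of $O_m$, so its zeros form a null set. They are nevertheless not an artefact of the ideal model. For fixed $m$ and $\ell$, the threshold for Algorithm 2.1 survives every sufficiently small perturbation of the cubic map $f$, such as that caused by a large finite sample. Below the threshold this follows from compactness, and above it from the change of sign in Example 3.1.

We next bound the total loss.

**Theorem 4.3** *For the kurtosis contrast with nonzero kurtoses, the images under $\psi^\ell$ of any $n$ orthonormal vectors span a space of dimension at least $n^{(N+1)/(2N)}$, where $N=3^\ell$. Moreover,*

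$$m^{\frac12+\frac1{2N}}\le\rho_\ell(m)\le7\,m^{\log q/\log(q+1)}, \tag{5}$$

*and $\log\rho_\ell(m)/\log m$ converges as $m\to\infty$. For $\ell=1$ the limit lies between $2/3$ and $\log5/\log6<0.9$.*

PROOF. Let $X\in\mathbb R^{m\times n}$ have orthonormal columns, and discard its zero rows. With $r=\operatorname{rank}X^{\circ N}$, write $X_{ij}^N=u_i^\top v_j$. Here $u_i,v_j\in\mathbb R^r$ are nonzero and the $u_i$ span $\mathbb R^r$.

Consider $\sum_i\|Tu_i\|^{2/N}$ as a function of matrices $T$ with $\det T=1$. It tends to infinity with $\|T\|$, because the $u_i$ span, so it has a minimiser. Replacing $u_i$ by $Tu_i$ and $v_j$ by $T^{-\top}v_j$, we may assume that the minimiser is $I$. Let $\hat u_i,\hat v_j$ be the normalised vectors, and put

$$a_i=\|u_i\|^{1/N},\quad b_j=\|v_j\|^{1/N},\quad A=\sum_ia_i^2,\quad B=\sum_jb_j^2 .$$

Differentiating along $T=\exp(t\Delta)$, with $\Delta$ symmetric and traceless, gives $\sum_ia_i^2\,\hat u_i^\top\Delta\hat u_i=0$. Therefore

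$$\sum_ia_i^2\,\hat u_i\hat u_i^\top=\frac Ar\,I. \tag{6}$$

Let $c_{ij}=\hat u_i^\top\hat v_j$, so that $X_{ij}=a_ib_jc_{ij}^{1/N}$. Denote by $\langle\cdot\rangle$ the average over $(i,j)$ with weights $a_i^2b_j^2/(AB)$. By (6), $\langle c^2\rangle=1/r$. Since $|c_{ij}|\le1$,

$$M:=\langle|c|^{1+1/N}\rangle\ge1/r .$$

The spectral norm of $X$ is one. Using this in each of the $r$ coordinates, followed by Cauchy–Schwarz, we get

$$ABM=\sum_{i,j}X_{ij}\,(a_i\hat u_i)^\top(b_j\hat v_j)\le\sqrt{AB}.$$

Thus $AB\le M^{-2}$. By Jensen's inequality,

$$n=\sum_{i,j}X_{ij}^2=AB\,\langle|c|^{2/N}\rangle\le M^{-2}M^{2/(N+1)}\le r^{2N/(N+1)} .$$

Together with (2), this proves the lower bounds.

For the upper bound fix $p\ge2$ and put $\rho=\rho_\ell(p)$, which is at least $2$ by the lower bound. Kronecker products give $\rho_\ell(p^j)\le\rho^j$, and direct sums show that $\rho_\ell$ is subadditive. Expanding $m$ in base $p$, we obtain

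$$\rho_\ell(m)\le(p-1)\sum_{0\le j\le\log_pm}\rho^j\le\frac{(p-1)\rho}{\rho-1}\,m^{\log\rho/\log p}. \tag{7}$$

For $p=q+1$, Theorem 4.1 gives $\rho=q$, and the constant is $q^2/(q-1)<7$. This proves (5). By (7), the upper limit of $\log\rho_\ell(m)/\log m$ is at most $\inf_{p\ge2}\log\rho_\ell(p)/\log p$, so the limit exists. □

## 5. GENERAL ONE-UNIT MAPS

Example 3.1 hardly uses the form of the map. In high dimension, every column of the reflection $H(\mathbf 1/\sqrt m)$ is close to the corresponding column of $I$, although the two matrices have opposite orientations. A map that contracts strongly towards the sources must reverse the orientation of the first and keep that of the second.

**Theorem 5.1** *Let $m\ge2$, let $\varphi:S^{m-1}\to\mathbb R^m$ be continuous and odd, and let $\eta_1,\dots,\eta_m$ be signs. Suppose that, for every $i$ and every unit vector $x$ with $\|x-e_i\|\le2/\sqrt m$, we have $\varphi(x)\neq0$ and*

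$$\Big\|\frac{\varphi(x)}{\|\varphi(x)\|}-\eta_ie_i\Big\|\le\lambda\|x-e_i\|. \tag{8}$$

*If $\lambda\le1/2$, then $\varphi(X)$ is singular for some $X\in O_m$. For every $\lambda>1/2$ and all sufficiently large $m$, there is a smooth odd $\varphi$ satisfying (8) for which $\varphi(X)$ is never singular.*

PROOF. Let $\lambda\le1/2$. Multiplying $\varphi$ by $\operatorname{diag}(\eta_i)$, we may assume that all $\eta_i=1$. By (8), $\varphi(e_i)$ is a positive multiple of $e_i$. Oddness then gives $\det\varphi(H(e_1))<0$.

The $i$-th column of $H=H(\mathbf 1/\sqrt m)$ has distance exactly $2/\sqrt m$ from $e_i$. After its columns are normalised, $\varphi(H)$ therefore equals $I+E$ with $\|E\|_F\le2\lambda\le1$. The matrix $I+tE$ is invertible for $0\le t<1$, so $\det\varphi(H)\ge0$. By continuity, $\det\varphi(H(v))=0$ for some unit vector $v$.

Now let $\lambda>1/2$. Choose $0<\gamma<1$ with $1/(1+\gamma)<\lambda$, and take $\varphi(x)=x+\gamma x^{\circ3}$. This is a shifted power step, as in [14]. For $X\in O_m$, the absolute row and column sums of $X^{\circ3}$ are at most one. Hence its spectral norm is at most one, and $X+\gamma X^{\circ3}$ is invertible.

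If $x$ makes an angle $\omega<\pi/2$ with $e_i$, then the angle $\omega'$ between $\varphi(x)$ and $e_i$ satisfies

$$\tan\omega'\le\frac{1+\gamma\sin^2\omega}{1+\gamma\cos^2\omega}\,\tan\omega .$$

So (8) holds on balls whose radius does not depend on $m$. □

In particular, suppose that a continuous odd self map of the sphere satisfies $\|\varphi(x)-\eta_ie_i\|\le C\|x-e_i\|^2$ whenever $\|x-e_i\|\le\delta$. Then it loses rank as soon as $m\ge\max(16C^2,4/\delta^2)$. The quadratic convergence of FastICA is well known [3], [5]. We verify it with constants independent of $m$, which gives the following.

**Corollary 5.2** *Let $G\in C^3$ be even with $|G''|,|G'''|\le L$. Suppose that there are $\mu\ge3$ and $\alpha>0$ such that, for all $i$,*

$$\mathbb Ew_i^4\le\mu,\qquad|\alpha_i|\ge\alpha,\quad\text{where }\alpha_i=\mathbb E[w_ig(w_i)-g'(w_i)].$$

*Put $m_0=\lceil16L^2(2+\sqrt\mu)^2/\alpha^2\rceil$. Then for every $\ell\ge1$ there is $X\in O_m$ with*

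$$\operatorname{rank}\psi^\ell(X)\le m-\lfloor m/m_0\rfloor .$$

For $G=\log\cosh$ one may take $L=1$.

PROOF. By independence, $f$ maps each coordinate subspace into itself. Using block diagonal $X$, it therefore suffices to find one singular sweep when $m=m_0$.

Write a unit vector as $x=ce_i+z$ with $z\perp e_i$. Assume that $\varepsilon=\|x-e_i\|\le2/\sqrt{m_0}$, and note that $\|z\|\le\varepsilon$ and $|1-c|\le\varepsilon$. The Lipschitz bounds on $g$ and $g'$ give

$$|e_i^\top f(x)-\alpha_i|\le3L\varepsilon\le\alpha/2. \tag{9}$$

Let $v\perp e_i$ be a unit vector, and put $\xi=z^\top w$ and $\zeta=v^\top w$. The pair $(\xi,\zeta)$ is independent of $w_i$. Also $\mathbb E\zeta=0$, $\mathbb E\xi\zeta=v^\top z$ and $\mathbb E\xi^4\le\mu\varepsilon^4$. Taylor's formula reads

$$g(x^\top w)=g(cw_i)+g'(cw_i)\xi+R,\qquad|R|\le L\xi^2/2 .$$

Inserting this into (1) gives

$$|v^\top f(x)|=\Big|\mathbb E[R\zeta]+v^\top z\;\mathbb E\big[g'(cw_i)-g'(x^\top w)\big]\Big|\le L\big(\tfrac12\sqrt\mu+1\big)\varepsilon^2. \tag{10}$$

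Put $\eta_i=\operatorname{sign}\alpha_i$. The distance between two unit vectors forming an acute angle is at most the tangent of that angle. So (9) and (10) imply

$$\|\psi(x)-\eta_ie_i\|\le L(2+\sqrt\mu)\,\varepsilon^2/\alpha\le\varepsilon/2 .$$

By oddness this estimate can be iterated.

Finally, extend $f$ to a continuous map on $\mathbb R^m$ by $F(x)=\|x\|f(x/\|x\|)$ and $F(0)=0$. Then $F^\ell$ is continuous and odd, and $F^\ell(x)$ is a positive multiple of $\psi^\ell(x)$. Theorem 5.1 applies to $\varphi=F^\ell$ with the signs $\eta_i^\ell$. □

We conclude with the best that any continuous one-unit method can achieve. Let

$$C_i(\theta)=\{x\in S^{m-1}:e_i^\top x\ge\cos\theta\}$$

be the cap of angle $\theta$ about the $i$-th source.

**Theorem 5.3** *Let $0<\theta<\pi/4$ and $r=\lceil m/(2-\cos\theta)\rceil$.*

*(a) Let $\varphi:S^{m-1}\to S^{m-1}$ be continuous and odd. Suppose that, for every $i$, it maps $C_i(\theta)$ to within distance $\varepsilon$ of the line $\mathbb Re_i$. Then for some $X\in O_m$ the matrix $\varphi(X)$ is within $\sqrt m\,\varepsilon$, in Frobenius norm, of a matrix of rank at most $r$.*

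*(b) There are a smooth odd map $\varphi:S^{m-1}\to S^{m-1}$, equal to $e_i$ on $C_i(\theta)$ for every $i$, and a constant $c=c(m,\theta)>0$, such that $\sigma_r(\varphi^\ell(X))\ge c$ for all $X\in O_m$ and all $\ell\ge1$.*

Suppose that the iterates of a continuous odd map converge uniformly, up to sign, to $e_i$ on each $C_i(\theta)$. If $r<m$, part (a) shows that the worst value of $\sigma_{r+1}$ tends to zero as $\ell$ grows. Part (b) shows that $\sigma_r$ need not do so. In particular, sweeps can stay uniformly nonsingular for all $\ell$ exactly when $\cos\theta>(m-2)/(m-1)$. This restricts $\theta$ to about $\sqrt{2/m}$.

PROOF. (a) Put $h=1-\cos\theta$ and $d=m-r$, so that $d\le hr\le r$. We may assume that $d\ge1$. Let $E=\operatorname{span}(e_{r+1},\dots,e_m)$.

By Horn's theorem [15], every vector majorised by a given spectrum is the diagonal of a real symmetric matrix with that spectrum. Hence there is a $d$-dimensional subspace $W\subset E^\perp$ with $\|P_We_i\|^2=d/r$ for all $i\le r$. Let $V=W\oplus E$, which has dimension $2d$.

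The Borsuk–Ulam theorem states that a continuous odd map $S^n\to\mathbb R^d$ with $n\ge d$ has a zero [16]. We use it to choose orthonormal vectors $z_1,\dots,z_d\in V$, one after another, with

$$P_E\,\varphi(z_a)=0\qquad(a=1,\dots,d). \tag{11}$$

This is possible because the vectors of $V$ orthogonal to $z_1,\dots,z_{a-1}$ form a space of dimension $2d-a+1\ge d+1$.

We complete these vectors to an orthogonal matrix by the direct rotation of Davis and Kahan [17]. Let $V'$ be the orthogonal complement of the $z_a$ in $V$, and let $T_0:W\to V'$ be any isometry. Take a polar decomposition $P_WT_0=\Sigma O$ on $W$, with $\Sigma$ positive semidefinite and $O$ orthogonal. Then $T=T_0O^{-1}$ satisfies $y^\top Ty=y^\top\Sigma y\ge0$ for all $y\in W$.

Define $X\in O_m$ to be the identity on $V^\perp$, to equal $T$ on $W$, and to send $e_{r+a}$ to $z_a$. For $i\le r$ write $e_i=y+u$ with $y\in W$ and $u\in V^\perp$. Then

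$$e_i^\top Xe_i=y^\top Ty+\|u\|^2\ge1-d/r\ge\cos\theta .$$

So the $i$-th column of $X$ lies in $C_i(\theta)$, and its image has a component of norm at most $\varepsilon$ in $E$. By (11), the images of the other columns have no component in $E$. Hence $\|P_E\varphi(X)\|_F\le\sqrt m\,\varepsilon$, while $(I-P_E)\varphi(X)$ has rank at most $r$.

(b) Choose $\theta'\in(\theta,\pi/4)$ so close to $\theta$ that $\lceil m/(2-\cos\theta')\rceil=r$, and put $h'=1-\cos\theta'$. The caps $\pm C_i(\theta')$ are pairwise disjoint. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to zero below $\cos\theta'$ and equal to one above $\cos\theta$. On $C_i(\theta')$ let $\varphi(x)$ be the normalisation of

$$(1-t)x+te_i,\qquad t=\chi(e_i^\top x).$$

Extend $\varphi$ by oddness, and let it be the identity outside the caps.

A point of a cap only moves along the arc towards the centre of that cap. Thus $\varphi^\ell(X)$ arises, by multiplying columns by factors at least one, from a matrix $Y$ of the following kind. Some columns $x_j\in\pm C_i(\theta')$ of $X$ are replaced by $(1-t_j)x_j\pm t_je_i$ with $t_j\in[0,1]$, and the others are kept. These matrices form a compact set that does not depend on $\ell$. It therefore suffices to prove that each has rank at least $r$.

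Since $\cos^2\theta'>1/2$, no two columns of $X$ lie in $\pm C_i(\theta')$ for the same $i$. After permuting the columns and changing their signs, we may assume that

$$Y=XD+(I-D).$$

Here $D$ is diagonal with entries in $[0,1]$, and there is an index set $J$ such that $D_{jj}=1$ for $j\notin J$ and $X_{jj}\ge1-h'$ for $j\in J$. Let $P$ be the projection onto $\mathbb R^J=\operatorname{span}(e_j:j\in J)$, and put $Z=PX$. Then $Z$ is a contraction and

$$\operatorname{tr}Z\ge|J|(1-h'). \tag{12}$$

Now let $d=\dim\ker Y$ and $U=D\ker Y$. For $y\in\ker Y$ we have $XDy=-(I-D)y$. This identity has three consequences:

- $D$ is injective on $\ker Y$, so $\dim U=d$.
- $XU\subset\mathbb R^J$.
- The form $u^\top Xu'$ is symmetric and negative semidefinite on $U$, since $(Dy)^\top X(Dy')=-y^\top D(I-D)y'$.

Choose an orthonormal basis $u_1,\dots,u_d$ of $U$ with $u_a^\top Xu_b=-c_a\delta_{ab}$, where $c_a\in[0,1]$. The vectors $v_a=Xu_a=Zu_a$ are orthonormal, lie in $\mathbb R^J$ and satisfy $Z^\top v_a=u_a$. We bound the trace of $Z$ in two ways.

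First, $v_a^\top Zv_a=u_a^\top v_a\le0$. Completing the $v_a$ to an orthonormal basis of $\mathbb R^J$, which contains the range of $Z$, gives

$$\operatorname{tr}Z\le|J|-d. \tag{13}$$

Secondly, the spaces $\Pi_a=\operatorname{span}(u_a,v_a)$ are mutually orthogonal. We claim that the compression of $Z$ to $\Pi_a$ has trace at most $\dim\Pi_a-2$. If $c_a=1$, then $v_a=-u_a$ and the trace is $-1$, as required.

Otherwise write $v_a=-c_au_a+s\,u'$, where $s=(1-c_a^2)^{1/2}$ and $u'\perp u_a$ is a unit vector. Put $v'=s\,u_a+c_au'$, also a unit vector. Then $u'=s\,v_a+c_av'$, and

$$u'^\top Zu'=s\,u_a^\top u'+c_a\,v'^\top Zu'\le c_a .$$

Since $u_a^\top Zu_a=-c_a$, the trace on $\Pi_a$ is at most zero, which proves the claim. Each vector of an orthonormal basis of the remaining space contributes at most one to $\operatorname{tr}Z$. Hence

$$\operatorname{tr}Z\le m-2d. \tag{14}$$

Let $n=\min(|J|,m-d)$. By (12), (13) and (14), $n(1-h')\le n-d$. Therefore $d\le h'n\le h'(m-d)$, which means

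$$\operatorname{rank}Y=m-d\ge\frac m{2-\cos\theta'} .$$

The rank is an integer, so it is at least $r$. □
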